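# The Cost of Computing Proportional Marginal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional marginal effects (PME) divide the explained variance among the inputs without crediting inactive proxies. With $q$ active inputs, existing algorithms evaluate all $2^q$ subsets. We show that the true cost is governed by $q\rho^2$, where $\rho$ is the largest conditional maximal correlation between groups of active inputs. For arbitrary regression functions and input distributions with $\rho\le1/2$, PME can be approximated in time $\exp\{O(q\rho^2\log(1/\rho))\}$, up to polynomial factors. The time is polynomial when the active inputs are independent, and remains so for $\rho=O(q^{-1/2})$. Conversely, the problem is NP-hard at $\rho=q^{-1/2+\delta}$, and it needs time $\exp\{\Omega(q\rho^2)\}$ under the gap exponential time hypothesis. We also prove that PMVD, the linear-regression version of PME, is NP-hard to approximate within a fixed constant.

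## 1 Introduction

A measure of variable importance should ignore inputs that the response does not use, and it should be computable when there are many inputs. Shapley effects (Owen, 2014) meet the second requirement. They average marginal contributions over uniformly random orders, so they can be estimated by sampling (Song et al., 2016). They fail the first requirement, because an inactive input gets credit for being correlated with an active one.

The proportional marginal variance decomposition (PMVD) repairs this defect in linear regression (Feldman, 2005; Grömping, 2007). The proportional marginal effects (PME) of Herin et al. (2024) do so for general models. Both draw the order from a distribution that depends on the model, and both are computed by a recursion over all subsets. The PRIME procedure of Cho and Joseph (2026) first screens out inactive inputs, which lowers the count from $2^p$ to $2^q$ when $q$ of the $p$ inputs remain. This is still out of reach at $q=50$. To our knowledge, no subexponential algorithm was known even for independent inputs, and neither was any lower bound.

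This article determines the exponent of the cost up to a factor $\log(1/\rho)$, where $\rho$ measures dependence among the active inputs. Table 1 summarizes the results.

**Table 1.** Cost of approximating the importance vector, up to polynomial factors.

| Active inputs | Shapley effects | PME, previously | PME, this article |
|---|---|---|---|
| Independent, or $\rho=O(q^{-1/2})$ | polynomial | $2^q$ | polynomial |
| $\rho\le1/2$ | polynomial | $2^q$ | at most $e^{Cq\rho^2\log(1/\rho)}$; at least $e^{cq\rho^2}$ under Gap-ETH |
| Gaussian, linear model | polynomial | $2^q$ | NP-hard |

Our first contribution is a Hölder inequality for total Sobol' indices under dependence. The Lovász extension of a set function is convex exactly when the function is submodular (Lovász, 1983), and Ajayi et al. (2019) study approximate versions of this fact. For total Sobol' indices, convexity fails at order $\rho$. We prove that in logarithmic coordinates it fails only at order $\rho^2\log(1/\rho)$, in every dimension and for every regression function.

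The second contribution is an algorithm. We obtain the random order by sorting a continuous random vector, which our inequality shows to be nearly log-concave. The integral identity behind this step is known in the study of Feynman integrals (Panzer, 2019; Borinsky, 2020). Sampling a nearly log-concave density by a grid walk is due to Applegate and Kannan (1991).

The third contribution is a nearly matching lower bound. We make the random order concentrate on the solutions of a graph orientation problem, similar to the minimum entropy orientations of Cardinal et al. (2008).

Section 2 reviews PME and gives the continuous representation. Section 3 presents the Hölder inequality, Section 4 the algorithm, and Section 5 the lower bounds. Section 6 concludes. The proofs are collected in the Supplementary Material.

## 2 From Total Sobol' Indices to Random Orders

### 2.1 Total Sobol' Indices

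Let $P=\{1,\ldots,p\}$ and $M=\mathbb E(Y\mid X)$, with $0<\operatorname{Var}(M)<\infty$. The total Sobol' index of $B\subseteq P$ is
$$S^{\mathrm T}_B=\mathbb E\{\operatorname{Var}(M\mid X_{P\setminus B})\}/\operatorname{Var}(M).$$
As in Cho and Joseph (2026), we assume that there is a unique inclusion-minimal set $A$ with $M=\mathbb E(M\mid X_A)$. Then $A=\{j:S^{\mathrm T}_{\{j\}}>0\}$, so $p$ indices identify it. Relabel it as $\{1,\ldots,q\}$, with $q\ge2$, and put
$$t(B)=S^{\mathrm T}_{B\cup(P\setminus A)}\quad(B\subseteq A),\qquad \tau=\min_{j\in A}t(\{j\})>0 .$$
The set function $t$ is monotone, with $t(\varnothing)=0$ and $t(A)=1$.

### 2.2 Proportional Marginal Effects

A *game* will mean a set function that is zero at $\varnothing$ and positive elsewhere. For an order $\pi$ of $A$, let $C_k=\{\pi_1,\ldots,\pi_k\}$. Define the vector $g(\pi)$ of marginal contributions by $g_{\pi_k}(\pi)=t(C_k)-t(C_{k-1})$. The proportional value (Ortmann, 2000; Feldman, 2005) is
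$$\operatorname{PV}(t)=\sum_\pi p_t(\pi)g(\pi),\qquad p_t(\pi)=\frac1{Z_t(A)}\prod_{k=1}^q\frac1{t(C_k)},\tag{1}$$
where $Z_t(A)$ is the normalizing sum. Equivalently, $\operatorname{PV}_i(t)=Z_t(A\setminus\{i\})/Z_t(A)$ (Herin et al., 2024). The PME vector $\psi^\star$ equals $\operatorname{PV}(t)$ on $A$ and zero elsewhere (Cho and Joseph, 2026, Proposition 1).

### 2.3 A Continuous Representation

For $x\in[0,\infty)^q$, the Lovász extension of $t$ is
$$\Lambda_t(x)=\int_0^\infty t(\{j:x_j>s\})\,ds .$$
It is homogeneous of degree one, and it is nondecreasing when $t$ is monotone. Evaluating it takes one sort and $q$ values of $t$. Operations on vectors below are coordinatewise.

**Proposition 1.** *Let $t$ be any game, and let $x$ have density proportional to $e^{-\Lambda_t(x)}$ on $(0,\infty)^q$. The normalizing constant is $Z_t(A)$, and the decreasing order of the coordinates of $x$ has law $p_t$. The vector $v=\log(x/x_q)$, which has $v_q=0$, has density on $\mathbb R^{q-1}$ proportional to $e^{-U_t(v)}$, where*
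$$U_t(v)=q\log\Lambda_t(e^v)-\sum_jv_j .\tag{2}$$
*Moreover, $\Pr(\|v\|_\infty>R)\le qe^{-R}\,t(A)/\min_{B\ne\varnothing}t(B)$.*

## 3 Near Convexity Through Geometric Means

### 3.1 Measuring Dependence

Let $\rho_A$ be the smallest number such that
$$|\mathbb E(uw)|\le\rho_A\|u\|_2\|w\|_2\tag{3}$$
for all disjoint $B,B',C\subseteq A$ and all $u\in L^2(X_{B\cup C})$, $w\in L^2(X_{B'\cup C})$ with $\mathbb E(u\mid X_C)=\mathbb E(w\mid X_C)=0$.

Only active inputs enter this definition. For example, the paired-proxy designs of Cho and Joseph (2026) have $\rho_A=0$, however strong the proxies are. If $X_A$ has a Gaussian copula whose correlation matrix has eigenvalues in $[\lambda_-,\lambda_+]$, then $\rho_A\le(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. This follows from Wielandt's inequality, because Gaussian maximal correlation equals canonical correlation (Kolmogorov and Rozanov, 1960).

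Call a monotone game with $t(A)=1$ *$\rho$-submodular* if, for all $S,T\subseteq A$,
$$(1-\rho^2)\{t(S\cup T)-t(S\cap T)\}\le a+b+2\rho\sqrt{ab},\tag{4}$$
where $a=t(S)-t(S\cap T)$ and $b=t(T)-t(S\cap T)$. The case $\rho=0$ is ordinary submodularity.

**Proposition 2.** *The game $t$ of Section 2.1 is $\rho$-submodular for every $\rho\in[\rho_A,1]$.*

### 3.2 A Hölder Inequality

Consider $M=X_1+X_2$ for standard Gaussian inputs with correlation $\rho>0$. Then
$$\Lambda_t(x)=\tfrac{1-\rho}2\max(x_1,x_2)+\tfrac{1+\rho}2\min(x_1,x_2).$$
Between $(1,0)$ and $(0,1)$, convexity fails by the factor $(1-\rho)^{-1}$. Now take $x=(e^\theta,e^{-\theta})$ and $y=(e^{-\theta},e^\theta)$, with $\theta\ge0$. We have $\Lambda_t(\sqrt{xy})=1$, while $\Lambda_t(x)=\Lambda_t(y)=\cosh\theta-\rho\sinh\theta$ has minimum $\sqrt{1-\rho^2}$. Thus the loss along geometric means is of order $\rho^2$. The next theorem shows that no model is much worse.

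For $0<\rho\le1/2$, define
$$\Delta(\rho)=\rho^2\{7+2\log_2(1/\rho)\},\qquad\Delta(0)=0 .$$

**Theorem 1.** *If $t$ is $\rho$-submodular with $\rho\le1/2$, then for all $x,y\in(0,\infty)^q$,*
$$\Lambda_t(\sqrt{xy})\le e^{\Delta(\rho)}\sqrt{\Lambda_t(x)\Lambda_t(y)} .\tag{5}$$
*Consequently, for all $v,v'$ and $s\in[0,1]$,*
$$U_t\{sv+(1-s)v'\}\le sU_t(v)+(1-s)U_t(v')+2q\Delta(\rho).\tag{6}$$

## 4 Sampling and Estimation

### 4.1 The Algorithm

Fix $\epsilon\in(0,1)$. We allow the values of $t$ to be inexact. The algorithm queries a fixed game $\tilde t$, not necessarily monotone, with
$$|\log\{\tilde t(B)/t(B)\}|\le\epsilon/(20q)\qquad(B\ne\varnothing).\tag{7}$$
Write $\tilde U=U_{\tilde t}$ and $\tilde\tau=\min_j\tilde t(\{j\})$. Set
$$R=\left\lceil\log\frac{40q}{\tilde\tau\epsilon}\right\rceil,\qquad n_0=\left\lceil C_*q^5R^3e^{4q\Delta(\rho)}\right\rceil,$$
where $C_*$ is a sufficiently large absolute constant. Divide $\mathcal K=[-R,R]^{q-1}$ into cubes $Q$ of side $1/q$, with centers $v_Q$.

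> **Algorithm 1.** PME by sampling orders
>
> **Walk.** Start at any cube and take $n_0$ steps. At each step, stay put with probability $1/2$. Otherwise choose one of the $2(q-1)$ coordinate directions uniformly. If the adjacent cube $Q'$ lies in $\mathcal K$, move from $Q$ to $Q'$ with probability $\min\{1,e^{\tilde U(v_Q)-\tilde U(v_{Q'})}\}$.
>
> **Correction.** Draw $v$ uniformly from the final cube $Q$. Accept it with probability $e^{\tilde U(v_Q)-\tilde U(v)-2}$. On rejection, restart the walk.
>
> **Allocation.** Sort $(v_1,\ldots,v_{q-1},0)$ in decreasing order and record the marginal contributions of $\tilde t$.
>
> **Return** the average $\widehat\psi$ of $\lceil100q/\epsilon^2\rceil$ independent records, with zeros outside $A$.

**Theorem 2.** *Let $t$ be $\rho$-submodular with $\rho\le1/2$, and assume (7). With probability at least $3/4$, Algorithm 1 approximates $\operatorname{PV}(t)$ within $\ell_1$ error $\epsilon$. Its expected number of queries is*
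$$O\!\left(\frac{q^7}{\epsilon^2}\,\log^3\!\Big(\frac{q}{\tau\epsilon}\Big)\,e^{4q\Delta(\rho)}\right).$$
*In particular, $\|\widehat\psi-\psi^\star\|_1\le\epsilon$ with this probability for every model with $\rho_A\le\rho$.*

The number of real arithmetic operations is larger by at most a factor $O(\log q)$. If $\rho=O(q^{-1/2})$, then $q\Delta(\rho)=O(\log q)$ and the cost is polynomial. If $\rho\to0$ at any rate, the exponential factor is $e^{o(q)}$. No restriction is placed on smoothness or on the order of interactions.

### 4.2 Estimated Indices

Theorem 2 applies to the allocation step of PRIME. Suppose screening returns $C\supseteq A$. Write $T_C(B)=S^{\mathrm T}_{B\cup(P\setminus C)}$, and let $\tau_0>0$ be a known lower bound on $T_C(\{j\})$ for $j\in A$. Suppose also that the estimates satisfy $\|\widehat T_C-T_C\|_\infty\le\tau_0\epsilon/(40q)$. Thresholding the singleton estimates at $\tau_0/2$ then recovers $A$, and $\tilde t(B)=\widehat T_C\{B\cup(C\setminus A)\}$, $B\neq\varnothing$, satisfies (7). Only the queried subsets need to be fitted, and the monotone projection over all subsets can be omitted.

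For independent inputs, neither screening nor a bound on $\tau$ is needed.

**Proposition 3.** *Let all $p$ inputs be independent, and suppose $\max_B|\widehat S^{\mathrm T}_B-S^{\mathrm T}_B|\le\epsilon^2/(320p^2)$. Put $\lambda=\epsilon/(4p)$. Run Algorithm 1 on $P$ with $\rho=0$, accuracy $\epsilon/2$, and*
$$\tilde t(B)=(\widehat S^{\mathrm T}_B+\lambda|B|)/(1+p\lambda)\qquad(B\neq\varnothing).$$
*Its expected number of queries is polynomial in $p$ and $1/\epsilon$, and $\|\widehat\psi-\psi^\star\|_1\le\epsilon$ with probability at least $3/4$.*

Consider a computer model with $|M|\le K\operatorname{Var}(M)^{1/2}$. Each unnormalized index is half the mean squared change in $M$ when $X_B$ is redrawn. By Hoeffding's inequality and a union bound over subsets, $O(K^4p^5/\epsilon^4)$ runs per subset give the required accuracy with high probability. Each estimate is computed when first queried and then stored. Hence PME needs only polynomially many model runs.

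## 5 Lower Bounds

The gap exponential time hypothesis (Gap-ETH) states that, for some constants $c_1,c_2>0$, no randomized algorithm running in time $O(2^{c_1n})$ distinguishes satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses from those that are not $(1-c_2)$-satisfiable. It is due to Dinur and to Manurangsi and Raghavendra; see Chalermsook et al. (2017, Conjecture 2.5).

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $\rho_p\in(0,1/2]$ be any nonincreasing rational sequence computable in time polynomial in $p$. Consider approximating $\psi^\star$ within $\ell_1$ error $c\rho_p$, for explicitly given models with $p$ inputs and $\rho_A\le\rho_p$.*

*(a) If $p\rho_p^2\ge p^\delta$ for some $\delta>0$ and all large $p$, the problem is NP-hard.*

*(b) If $p\rho_p^2/\log p\to\infty$ and Gap-ETH holds, no randomized algorithm solves it in time $p^{O(1)}\exp(cp\rho_p^2)$.*

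*Both statements hold for models in which each input takes boundedly many values, $\tau\ge1/(3p)$, and every total Sobol' index is exactly computable in polynomial time.*

Since $q\le p$, the exponent in Theorem 2 is optimal up to the factor $\log(1/\rho)$. Under Gap-ETH, the boundary of polynomial time lies between $\rho\asymp q^{-1/2}$ and $\rho\asymp(\log q/q)^{1/2}$. For any fixed $\rho>0$, the worst-case cost is exponential even after perfect screening.

In a Gaussian linear model, $\psi^\star$ is the vector of PMVD shares of the explained variance. This classical case is also hard.

**Theorem 4.** *There is a constant $\epsilon_0>0$ for which the following problem is NP-hard. Given a rational positive definite matrix $\Sigma$, approximate the PMVD shares of $M=X_1+\cdots+X_p$, $X\sim N(0,\Sigma)$, within $\ell_1$ error $\epsilon_0$.*

## 6 Conclusion

Interactions and correlated proxies do not by themselves make PME hard to approximate. The difficulty comes from dependence among the active inputs, through the quantity $q\rho^2$. Shapley effects face no such barrier.

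The factor $\log(1/\rho)$ between the two bounds remains open. Algorithm 1 needs an upper bound on $\rho_A$, its polynomial factor has not been optimized, and we have not tested it numerically. The matrices in Theorem 4 have polynomially large condition numbers, so the complexity of PMVD for well-conditioned designs is also open.

---

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 1

On the cone $x_{\pi_1}>\cdots>x_{\pi_q}>0$, put $E_k=t(C_k)(x_{\pi_k}-x_{\pi_{k+1}})$, with $x_{\pi_{q+1}}=0$. This maps the cone onto $(0,\infty)^q$ with Jacobian $\prod_kt(C_k)$, and $\Lambda_t(x)=\sum_kE_k$. The cone therefore has mass $\prod_kt(C_k)^{-1}$. Given $\pi$, the $E_k$ are independent standard exponentials.

Next substitute $x=se^v$, so that $dx=s^{q-1}e^{\sum_jv_j}\,ds\,dv$. Integrating over $s$ leaves $(q-1)!\,e^{\sum_jv_j}\Lambda_t(e^v)^{-q}$, which gives (2). Finally,
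$$e^{\|v\|_\infty}\le\frac{\max_jx_j}{\min_jx_j}\le\frac{t(A)}{\min_{B\ne\varnothing}t(B)}\cdot\frac{\sum_kE_k}{E_q}.$$
The ratio $E_q/\sum_kE_k$ is Beta$(1,q-1)$, so it is below $y$ with probability at most $qy$. ∎

### S1.2 Proof of Proposition 2

Take $\operatorname{Var}(M)=1$ and write $\Pi_S=\mathbb E(\cdot\mid X_{A\setminus S})$, so that $t(S)=\|M-\Pi_SM\|_2^2$. Put
$$f=\Pi_{S\cap T}M-\Pi_{S\cup T}M,\qquad u=\Pi_Sf,\qquad w=\Pi_Tf .$$
By Pythagoras' theorem, $\omega:=\|f\|_2^2=t(S\cup T)-t(S\cap T)$, $\|f-u\|_2^2=a$, and $\|f-w\|_2^2=b$. If $u$ or $w$ vanishes, then $\omega$ equals $a$ or $b$, and (4) holds.

Otherwise, apply (3) with $B=T\setminus S$, $B'=S\setminus T$ and $C=A\setminus(S\cup T)$. The angle between $u$ and $w$ is at least $\arccos\rho$. The angles $\phi_1,\phi_2\in[0,\pi/2]$ from $f$ to $u$ and $w$ have sines $\sqrt{a/\omega}$ and $\sqrt{b/\omega}$. The triangle inequality for angles gives $\cos(\phi_1+\phi_2)\le\rho$, that is,
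$$\sqrt{(\omega-a)(\omega-b)}\le\rho\omega+\sqrt{ab}.$$
Squaring and dividing by $\omega$ gives (4). ∎

### S1.3 Proof of Theorem 1

Assume $\rho>0$; the case $\rho=0$ follows by letting $\rho\downarrow0$. Write $\Lambda=\Lambda_t$ and $F(v)=\log\Lambda(e^v)$ for $v\in\mathbb R^q$. Then $F$ is nondecreasing and $F(v+s\mathbf 1)=F(v)+s$, so $F$ is 1-Lipschitz in the sup norm. Let $\kappa=-\log(1-\rho^2)\le4\rho^2/3$.

*Step 1: two lattice inequalities.* Put $z=\Lambda(x\wedge y)$, $a=\Lambda(x)-z$ and $b=\Lambda(y)-z$. Apply (4) to the level sets $\{x>s\}$ and $\{y>s\}$, integrate over $s$, and use Cauchy–Schwarz. This gives
$$(1-\rho^2)\Lambda(x\vee y)\le(1-\rho^2)z+a+b+2\rho\sqrt{ab}.\tag{S1}$$
In particular,
$$(1-\rho^2)\Lambda(x\vee y)\le\Lambda(x)+\Lambda(y)+2\rho\sqrt{\Lambda(x)\Lambda(y)}.\tag{S2}$$
The right side of (S1), multiplied by $z$, equals $(z+a)(z+b)-(\rho z-\sqrt{ab})^2$. Hence $(1-\rho^2)\Lambda(x\vee y)\Lambda(x\wedge y)\le\Lambda(x)\Lambda(y)$, or
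$$F(v\vee v')+F(v\wedge v')\le F(v)+F(v')+\kappa .\tag{S3}$$

*Step 2: folding.* Fix $v$ and let $\Psi(\theta)=F(v+\theta)+F(v-\theta)$. Adding a multiple of $\mathbf 1$ to $\theta$ does not change $\Psi$. By (S3), $\Psi(|\theta|)\le\Psi(\theta)+\kappa$.

If $\|\theta\|_\infty\le L$, replacing $\theta$ by $|\theta|-(L/2)\mathbf 1$ therefore halves the bound on its norm and raises $\Psi$ by at most $\kappa$. After $k$ such steps, the Lipschitz property gives
$$2F(v)\le F(v+\theta)+F(v-\theta)+k\kappa+2^{1-k}L .\tag{S4}$$
Choose $L=\log(4/\rho^2)\le2/\rho$ and $k=\lceil\log_2(2/\rho^3)\rceil$. The last two terms of (S4) sum to at most $2\Delta_0$, where
$$\Delta_0=\rho^2\{7/3+2\log_2(1/\rho)\}.$$

*Step 3: large displacements.* Rescale $x$ and $y$ so that $\Lambda(x)=\Lambda(y)=1$, and write $x=e^{v+\theta}$, $y=e^{v-\theta}$. We must show that $F(v)\le\Delta(\rho)$. Let $\theta'$ be $\theta$ clipped to $[-L,L]$, and put
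$$v'=v-(|\theta|-L\mathbf 1)_+,\qquad v''=v+|\theta|-L\mathbf 1 .$$
Since $v'\pm\theta'\le v\pm\theta$, inequality (S4) at $(v',\theta')$ gives $F(v')\le\Delta_0$. By (S2), $\Lambda(x\vee y)\le2/(1-\rho)\le4$, so $\Lambda(e^{v''})\le4e^{-L}=\rho^2$. Because $v\le v'\vee v''$, a second use of (S2) gives
$$(1-\rho^2)e^{F(v)}\le e^{\Delta_0}+\rho^2+2\rho^2e^{\Delta_0/2}\le e^{\Delta_0}(1+3\rho^2).$$
Thus $F(v)\le\Delta_0+\kappa+3\rho^2\le\Delta(\rho)$, which proves (5).

*Step 4: other weights.* On a segment, let $m$ be the maximum excess of $F$ over its chord. A maximizer is the midpoint of the nearer endpoint and another point of the segment. By (5), $m\le m/2+\Delta(\rho)$. Hence $m\le2\Delta(\rho)$, and (6) follows. ∎

### S1.4 Proof of Theorem 2

**Lemma 1.** *Let $t$ be a monotone game with $t(A)=1$, and suppose $|\log(\tilde t/t)|\le\eta\le1/(4q)$ on nonempty sets. Then the marginal contributions satisfy $\|\tilde g(\pi)-g(\pi)\|_1\le2q(e^\eta-1)$, and $\|\operatorname{PV}(\tilde t)-\operatorname{PV}(t)\|_1\le5q\eta$.*

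*Proof.* The first bound holds because $|\tilde t-t|\le e^\eta-1$. By (1), $|\log(p_{\tilde t}/p_t)|\le2q\eta$. Since $\|g(\pi)\|_1=1$, the second distance is at most $2q(e^\eta-1)+e^{2q\eta}-1\le5q\eta$. ∎

Write $U=U_t$, $d=q-1$ and $\beta=2q\Delta(\rho)$. Let $\nu$ be the measure with density $e^{-U}$.

**Lemma 2.** *Let $\mathcal S$ be a union of cubes of $\mathcal K$, and let $\partial\mathcal S$ be the union of the facets separating it from the other cubes. Then*
$$\int_{\partial\mathcal S}e^{-U}\ge\frac{e^{-\beta}}{2R}\min\{\nu(\mathcal S),\nu(\mathcal K\setminus\mathcal S)\}.$$

*Proof.* We use the localization lemma of Lovász and Simonovits (1993). It states that if two lower semicontinuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals along some segment with weight $l^{d-1}$, where $l\ge0$ is affine.

Fix a small $s>0$. Let $K_1$ be the interior of $\mathcal S$, and let $K_2$ consist of the interior points of $\mathcal K$ at sup distance more than $s$ from $K_1$. The set $K_3=\mathcal K\setminus(K_1\cup K_2)$ is closed. Put $\Gamma=2Re^\beta/s$, and suppose $\nu(K_i)>\Gamma\nu(K_3)$ for both $i=1,2$.

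Apply localization to $e^{-U}(1_{K_i}-\Gamma1_{K_3})$, $i=1,2$, and restrict the segment to $\mathcal K$. Along it, $h=l^{d-1}e^{-U}$ satisfies $\int_{K_i}h>\Gamma\int_{K_3}h$ for both $i$.

Measure length on the segment by the sup norm, so its length is at most $2R$. Between any $v_1\in K_1$ and $v_2\in K_2$ on the segment, $K_3$ occupies length at least $s$. By (6) and log-concavity of $l^{d-1}$, we have $h\ge e^{-\beta}\min\{h(v_1),h(v_2)\}$ there. Therefore
$$\int_{K_3}h\ge se^{-\beta}\min_{i=1,2}\sup_{K_i}h\ge\Gamma^{-1}\min_{i=1,2}\int_{K_i}h,$$
a contradiction. So $\nu(K_3)/s\ge e^{-\beta}\min_{i=1,2}\nu(K_i)/(2R)$. Let $s\downarrow0$. ∎

*Mixing.* The walk is lazy and reversible, with stationary weights $w(Q)=e^{-\tilde U(v_Q)}$. The function $U$ is $2q$-Lipschitz in the sup norm, and (7) gives $|\tilde U-U|\le1/20$. Hence both $U$ and $\tilde U$ are within 2 of $\tilde U(v_Q)$ throughout $Q$. Cubes have volume $q^{-d}$ and facets have area $q^{1-d}$, so Lemma 2 yields
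$$\sum\min\{w(Q),w(Q')\}\ge\frac{e^{-4-\beta}}{2Rq}\min\{w(\mathcal S),w(\mathcal K\setminus\mathcal S)\},$$
where the sum runs over adjacent pairs separated by $\partial\mathcal S$. Each move is proposed with probability $1/(4d)$. The conductance is therefore at least $\Phi=e^{-4-\beta}/(8Rq^2)$.

A lazy reversible chain with conductance at least $\Phi$ is within total variation $(1-\Phi^2/2)^n/w_{\min}$ of stationarity after $n$ steps, where $w_{\min}$ is the least stationary probability (Sinclair and Jerrum, 1989). Here
$$\log(1/w_{\min})\le d\log(2Rq)+4qR+1=O(qR),$$
and $\log(1/\epsilon)\le R$. For large $C_*$, the error after $n_0$ steps is at most $\epsilon/(40e^4)$.

*Correction.* The acceptance probability lies in $[e^{-4},1]$. If the final cube were exactly stationary, an accepted point would have density proportional to $e^{-\tilde U}$ on $\mathcal K$. Conditioning on acceptance multiplies the total variation error by at most $2e^4$, giving $\epsilon/20$.

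By (7) and monotonicity of $t$, we have $\tilde t(A)/\min_{B\ne\varnothing}\tilde t(B)\le2/\tilde\tau$. Proposition 1 then shows that the restriction to $\mathcal K$ costs at most another $\epsilon/20$. The recorded order is thus within total variation $\epsilon/10$ of $p_{\tilde t}$.

*Averaging.* By Lemma 1, $\|\operatorname{PV}(\tilde t)-\operatorname{PV}(t)\|_1\le\epsilon/4$ and $\|\tilde g(\pi)\|_1\le1.2$. Hence $\|\mathbb E\widehat\psi-\operatorname{PV}(t)\|_1\le\epsilon/4+0.24\epsilon<\epsilon/2$. With $N\ge100q/\epsilon^2$ records,
$$\mathbb E\|\widehat\psi-\mathbb E\widehat\psi\|_1\le1.2\sqrt{q/N}\le0.12\epsilon .$$
Markov's inequality gives the stated success probability. Each step uses $O(q)$ queries, so the expected total is $O(qn_0N)$. ∎

### S1.5 Proof of Proposition 3

Under independence, $S^{\mathrm T}_B=t(B\cap A)$. By Proposition 2, $t_\lambda(B)=S^{\mathrm T}_B+\lambda|B|$ is a monotone submodular game on $P$. We first show that $\operatorname{PV}(t_\lambda)\ge\psi^\star$ coordinatewise.

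In the integral of Proposition 1, each inactive input contributes a separate factor $1/\lambda$. It receives the value $\lambda$ and does not affect the others. So it suffices to compare $t_\lambda$ and $t$ on $A$.

The four functions theorem (Karlin and Rinott, 1980, Theorem 2.1) concerns nonnegative functions on a product of totally ordered $\sigma$-finite measure spaces. If $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$. Fix $i\in A$. Give each coordinate Lebesgue measure on $[0,\infty)$, and add a unit atom at zero in coordinate $i$. Take
$$f_1=e^{-\Lambda_{t_\lambda}}1_{\{x_i>0\}},\quad f_2=e^{-\Lambda_t}1_{\{x_i=0\}},\quad f_3=e^{-\Lambda_t}1_{\{x_i>0\}},\quad f_4=e^{-\Lambda_{t_\lambda}}1_{\{x_i=0\}}.$$
The hypothesis follows from (S1) with $\rho=0$, because $\Lambda_{t_\lambda}(x)=\Lambda_t(x)+\lambda\sum_jx_j$. The conclusion is
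$$Z_{t_\lambda}(A)\,Z_t(A\setminus\{i\})\le Z_t(A)\,Z_{t_\lambda}(A\setminus\{i\}),$$
which says $\operatorname{PV}_i(t)\le\operatorname{PV}_i(t_\lambda)$.

The entries of $\operatorname{PV}(t_\lambda)$ sum to $1+p\lambda$, so its $\ell_1$ distance from $\psi^\star$ is $p\lambda$. After division by $1+p\lambda$, the distance is at most $2p\lambda=\epsilon/2$. Since $t_\lambda\ge\lambda$ on nonempty sets, $\tilde t$ has relative error at most $\epsilon/(80p)$. This gives (7) at accuracy $\epsilon/2$, and Theorem 2 applies with $\tau\ge\lambda/2$. ∎

### S1.6 Proof of Theorem 3

We reduce from the following known problem. There are constants $D\ge2$ and rational $\mu\in(0,1)$ such that estimating the independence number $\alpha$ of a $k$-vertex graph of maximum degree at most $D$, within $4\mu k$, is NP-hard. Under Gap-ETH it needs time $e^{\Omega(k)}$. Both facts follow from the linear-size gap-preserving reductions of Papadimitriou and Yannakakis (1991), the first in combination with the PCP theorem (Arora et al., 1998).

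For a game $t$ on a set $\mathcal N$ of nodes, define a game on $\mathcal N\times\{1,\ldots,\ell\}$ by
$$t^{[\ell]}(S)=t(\{i:(i,j)\in S\text{ for some }j\}).$$
We call the $\ell$ copies of a node its *block*.

**Lemma 3.** *Let $t$ be a supermodular game with marginal contributions $g$. Draw an order from $p_{t^{[\ell]}}$, and let $\pi$ be the order in which the blocks first appear. Then $\sum_j\operatorname{PV}_{(i,j)}(t^{[\ell]})=\mathbb E\,g_i(\pi)$. For every order $\pi^*$ and every positive vector $y$,*
$$\Pr\{g(\pi)=y\}\le\prod_i\{g_i(\pi^*)/y_i\}^\ell .$$

*Proof.* Only the first copy of each node contributes, which proves the identity. Draw $x$ as in Proposition 1 and put $z_i=\max_jx_{(i,j)}$. Then $z$ has density proportional to $e^{-\Lambda_t(z)}\prod_iz_i^{\ell-1}$, and $\pi$ is its decreasing order.

On the event $g(\pi)=y$ we have $\Lambda_t(z)=y^\top z$. The event therefore has unnormalized mass at most $\prod_i\{(\ell-1)!\,y_i^{-\ell}\}$. Supermodularity gives $t(S)\le\sum_{i\in S}g_i(\pi^*)$ for all $S$, so $\Lambda_t(z)\le g(\pi^*)^\top z$ everywhere. The total mass is thus at least $\prod_i\{(\ell-1)!\,g_i(\pi^*)^{-\ell}\}$. ∎

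*Step 1: the game.* Let $W$ be the vertex set of the graph. Give each $a\in W$ a partner $a'$, and let $\mathcal N=W\cup W'$. Fix $r\in(0,1/2]$ and $\gamma=\mu/(16D^2)$. Define a symmetric matrix $J$ by $J_{aa'}=r$ and $J_{a_1a_2}=2\gamma r$ for each graph edge $a_1a_2$, with other entries zero. Put $b_{a'}=1$ and $b_a=1+\gamma r(1-2\deg a)$. Then $b_i\ge15/16$, and the row sums of $J$ are at most $9r/8$. The game
$$t_0(S)=\sum_{i\in S}b_i+\sum_{\{i,i'\}\subseteq S}J_{ii'}$$
is supermodular, and $t_0(\mathcal N)\le2.6k$.

For an order $\pi$, let $s_a=1$ if $a'$ precedes $a$, and $s_a=0$ otherwise. Let $o_a$ count the graph neighbors of $a$ that follow it, and put $u_a=1-2o_a$. Then
$$g_a(\pi)=1+rs_a+\gamma ru_a,\qquad g_{a'}(\pi)=1+r(1-s_a).\tag{S5}$$

*Step 2: the likely orders.* Let $I=\{a:s_a=1\}$, let $e(I)$ count the edges inside $I$, and put $H=\sum_as_au_a$. We have $H\le|I|-2e(I)$ and $\alpha\ge|I|-e(I)$. Hence $H\le\min(|I|,2\alpha-|I|)$, that is,
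$$\big||I|-\alpha\big|\le\alpha-H .$$
For a maximum independent set $I^*$, an order $\pi^*$ listing $W\setminus I^*$, then $W'$, then $I^*$ has $H=\alpha$.

By (S5),
$$\mathcal E(\pi):=\sum_i\log g_i(\pi)=k\log(1+r)+\sum_a\log(1+y_a),\qquad y_a=\frac{\gamma ru_a}{1+rs_a}.$$
Here $\sum_ay_a=\gamma r\sum_au_a-\gamma r^2H/(1+r)$, and $\sum_au_a$ does not depend on $\pi$. Also $|y_a|\le2D\gamma r\le1/2$. So $y_a-y_a^2\le\log(1+y_a)\le y_a$, and $\sum_ay_a^2\le\gamma\mu r^2k/4$.

Call $\pi$ *bad* if $\big||I|-\alpha\big|>\mu k$. Every bad order satisfies
$$\mathcal E(\pi)-\mathcal E(\pi^*)\ge\left(\tfrac23-\tfrac14\right)\gamma\mu r^2k\ge\tfrac13\gamma\mu r^2k .\tag{S6}$$
The vector $g(\pi)$ is determined by the relative order within at most $(D+1)k$ pairs. Take $\ell=\lceil3(D+2)/(\gamma\mu r^2)\rceil$. Lemma 3 gives
$$\Pr(\pi\text{ is bad})\le2^{(D+1)k}e^{-(D+2)k}\le e^{-k}.$$
Therefore $\big|\mathbb E|I|-\alpha\big|\le2\mu k$ for large $k$.

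Let $\psi=\operatorname{PV}(t_0^{[\ell]})/t_0(\mathcal N)$. By Lemma 3 and (S5),
$$t_0(\mathcal N)\sum_{a,j}\psi_{(a',j)}=k(1+r)-r\,\mathbb E|I| .\tag{S7}$$
An estimate of $\psi$ with $\ell_1$ error $\mu r/3$ thus determines $\alpha$ within $3\mu k$.

*Step 3: a model with this game.* For each pair $e=\{i,i'\}$ with $J_{ii'}>0$, take a family of $2\ell$ signs $\zeta^e_{ij},\zeta^e_{i'j}$, $j\le\ell$. Give the family density $1+r\xi^e_i\xi^e_{i'}$ relative to the uniform law, where $\xi_i^e=\prod_j\zeta^e_{ij}$. For each node $i$, take also a family of $\ell$ uniform signs $\zeta^0_{ij}$, with product $\xi^0_i$. All families are independent.

The input $X_{(i,j)}$ encodes the at most $D+2$ signs with subscript $ij$. Let
$$M=\sum_{e=\{i,i'\}}\sqrt{w_e}\,(\xi^e_i+\xi^e_{i'})+\sum_i\sqrt{w_i}\,\xi^0_i,$$
where $w_e=J_{ii'}/\{2r(1+r)\}$ and $w_i=b_i-(1-r^2)\sum_{e\ni i}w_e\ge3/8$.

Suppose a set $S$ of inputs is hidden. The conditional variance of $\xi^e_i+\xi^e_{i'}$ is $0$, $1-r^2$, or $2+2r$, according as $S$ meets neither, one, or both of the two blocks. That of $\xi_i^0$ is one if $S$ meets block $i$, and zero otherwise. Since $2+2r=2(1-r^2)+2r(1+r)$, summing over families gives $S^{\mathrm T}_S=t_0^{[\ell]}(S)/t_0(\mathcal N)$. So all $2k\ell$ inputs are active, $\psi^\star=\psi$, and $\tau\ge1/(3k)$.

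Next take disjoint sets of inputs $B,B',C$ and condition on $X_C$. The families remain independent. Within one family, either the signs in $B$ are independent of those in $B'$, or they have joint density $1\pm r\chi_B\chi_{B'}$ for nontrivial parities $\chi_B,\chi_{B'}$. Their maximal correlation is at most $r$ in both cases. The maximal correlation of a collection of independent pairs is the largest of the individual maximal correlations (Witsenhausen, 1975). Averaging over $X_C$ with Cauchy–Schwarz gives $\rho_A\le r$.

*Step 4: parameters.* There is a constant $C_0$ with $2k\ell\le C_0k/r^2$. Given $k$, choose the least $p$ with $p\rho_p^2\ge C_0k$. Take $r=\rho_p$, and pad the model to $p$ inputs with constants. Monotonicity of $\rho_p$ gives $p\rho_p^2\le C_0k+1$.

In case (a), $p=k^{O(1)}$, so the reduction is polynomial. In case (b), $\log p=o(k)$, so the supposed algorithm would estimate $\alpha$ in time $\exp\{(cC_0+o(1))k\}$. A sufficiently small $c\le\mu/3$ proves both claims. ∎

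### S1.7 Proof of Theorem 4

Keep the notation of Section S1.6, with $r$ a small rational constant. Let $\mathbf B=\operatorname{diag}(b)$, and let $\xi$ be a centered Gaussian vector indexed by $\mathcal N$ with precision matrix
$$\Omega=\mathbf B^{-1}(\mathbf B-J/2)\mathbf B^{-1}.$$
For small $r$ we have $\Omega\succeq\mathrm{Id}/2$. Define
$$t_1(S)=\operatorname{Var}\Big(\sum_i\xi_i\,\Big|\,\xi_{\mathcal N\setminus S}\Big)=\mathbf 1^\top(\Omega_{SS})^{-1}\mathbf 1 .$$
With all matrices restricted to $S$, the Neumann series is
$$(\Omega_{SS})^{-1}=\mathbf B+J/2+(J/2)\mathbf B^{-1}(J/2)+\cdots.$$
Hence $t_1=t_0+h$, where $h(S)$ sums nonnegative weights over the walks of length at least two that stay in $S$. In particular, $t_1$ is supermodular.

The walks of length $n$ that visit a given node have total weight at most $(n+1)r^n$. So each marginal contribution $h_i(\pi)$ of $h$ is $O(r^2)$. Since $g_i(\pi)=1+O(r)$,
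$$\sum_i\log\{g_i(\pi)+h_i(\pi)\}=\mathcal E(\pi)+h(\mathcal N)+O(r^3k).$$
For small $r$, the gap in (S6) is therefore still at least $\gamma\mu r^2k/4$ for $t_1$. Take $\ell=k$. Lemma 3 and a union bound over the $(2k)!$ orders give $\Pr(\pi\text{ is bad})\le e^{-k}$ for large $k$.

Identity (S7) holds for $t_1$ with error $O(r^2k)$. Choose $r$ small enough that this error is at most $\mu rk$ and that $t_1(\mathcal N)\le3k$. An estimate of $\operatorname{PV}(t_1^{[\ell]})/t_1(\mathcal N)$ with $\ell_1$ error $\mu r/3$ then determines $\alpha$ within $4\mu k$.

It remains to approximate $t_1^{[\ell]}$ by a linear model. Let $p=2k\ell$. Take independent standard normals $Z_{ij}$, independent of $\xi$, with block means $\bar Z_i$. Put
$$X_{(i,j)}=\xi_i/\ell+p\,(Z_{ij}-\bar Z_i).$$
The covariance of $X$ is rational and positive definite, and $M=\sum_{i,j}X_{(i,j)}=\sum_i\xi_i$.

A complete block reveals $\xi_i$ and independent noise. Any $\ell-1$ inputs of a block give a Gaussian likelihood for $\xi_i$ with precision $(\ell-1)/(\ell p^2)\le p^{-2}$, and fewer inputs give less. So if $S$ meets exactly the blocks in $T$,
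$$\operatorname{Var}(M\mid X_{P\setminus S})=\mathbf 1^\top(\Omega_{TT}+\Theta)^{-1}\mathbf 1,\qquad0\preceq\Theta\preceq p^{-2}\mathrm{Id}\preceq2p^{-2}\Omega_{TT}.$$
This is within a factor $1+2p^{-2}$ of $t_1^{[\ell]}(S)$. By Lemma 1, the PMVD shares are within $O(1/p)$ of $\operatorname{PV}(t_1^{[\ell]})/t_1(\mathcal N)$. The theorem follows with $\epsilon_0=\mu r/4$. ∎
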